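# The hitting time of weak recovery and detection in stochastic block models and planted factor graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sparse stochastic block model, weak recovery asks for an estimate of the communities that beats random guessing, and detection asks for a test against the Erdős–Rényi graph. Mossel, Sly and Sohn showed that in the symmetric model the two tasks become possible at the same average degree. We reveal the edges one at a time. Provided that detection is possible somewhere below the Kesten–Stigum threshold, we prove that the two tasks become possible at the same *edge*, up to a bounded error. This hitting time is random and fluctuates on the scale $\sqrt n$.

For the symmetric model with a fixed ratio $a/b\ne1$ and sufficiently many communities, we prove a central limit theorem for the hitting time, centered at the weak recovery threshold. This determines the critical window. At the threshold itself, the best probability of recovery and the best power at a slowly vanishing level both tend to $1/2$.

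The hitting time theorem holds for planted factor models with positive weights under the usual symmetry condition. For all such models we also show that the weak recovery threshold is at most the Kesten–Stigum threshold, and that above the weak recovery threshold detection is possible along a subsequence. This removes two hypotheses of Mossel, Sly and Sohn.

## 1 Introduction

The sparse stochastic block model is a basic test case for the limits of inference on networks. Following the predictions of [DKMZ11], attention has centered on two tasks: finding a partition correlated with the hidden one, and telling the graph apart from one with no communities. Mossel, Sly and Sohn [MSS] proved that for the symmetric model these tasks share a threshold $d_*$ in the average degree. Their theorem concerns graphs whose number of edges differs from the critical number by $\Omega(n)$.

In random graph theory, the strongest sense in which two properties share a threshold is that they share a hitting time [BT85]. This suggests a question:

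> *If the edges arrive one at a time, do weak recovery and detection become possible at the same moment?*

We show that they do, up to a bounded number of edges, when the transition occurs below the Kesten–Stigum threshold $d_{\rm KS}$. This is the regime in which a statistical-computational gap is expected. A second question follows:

> *When does that moment come, and what can be done inside the critical window?*

We find the width of the window in general, and its exact shape when there are many communities.

### 1.1 Our results for symmetric block models

Fix $q\ge2$ and a positive $\theta\neq1$. Give $n$ vertices independent uniform labels $\sigma^\star_v\in[q]$. Then draw independent edges $(u,v)$, with probability proportional to $\theta$ if $\sigma^\star_u=\sigma^\star_v$ and to $1$ otherwise. Let $G_m$ consist of the first $m$ edges. Under the null hypothesis the edges are uniform.

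For $m\sim{\rm Poi}(dn/2)$ this is the block model $\mathcal G(n,q,\frac an,\frac bn)$ with $a/b=\theta$ and average degree $d$, up to a bounded number of edges. Here $d_{\rm KS}=(\theta+q-1)^2/(\theta-1)^2$.

The accuracy $A(\sigma^\star,\hat\sigma)$ of an estimate is defined in Section 2. Random guessing achieves $1/q$. A *stopping rule* sees only the edges so far and its own randomness. A *sequential test of level $\alpha$* is a stopping rule that stops with probability at most $\alpha$ under the null.

**Theorem 1.1** (Special case of Theorems 2.2 and 2.3). *Suppose that detection is possible at some average degree below $d_{\rm KS}$. There are a random time $T$ and $\eta_0>0$ such that the following hold for fixed $\eta>0$, $s\ge1$, $\alpha\in(0,1)$ and large $n$. The constants $c,C>0$ do not depend on $s$ or $\alpha$.*

1. *Any stopping rule and estimator have probability at most $Ce^{-cs}$ of stopping by time $T-s$ with accuracy at least $1/q+\eta$.*
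2. *Any sequential test of level $\alpha$ stops before $T$ with probability at most $C\sqrt\alpha$.*
3. *The rule that stops when the likelihood ratio reaches $1/\alpha$ has level $\alpha$. With probability at least $1-C\alpha^{1/3}$, it stops between $T$ and $T+C\log(1/\alpha)$, and a posterior sample drawn at that time has accuracy at least $1/q+\eta_0$.*
4. *$T$ is within $O(\sqrt n)$ of its median in probability, and any given interval of length $o(\sqrt n)$ contains it with probability $o(1)$.*

For every $q\ge5$ the hypothesis holds in a range of $\theta$ [BMNN16, AS16]. The theorem says that on each instance the transition is abrupt. The window of width $\sqrt n$ seen at a fixed sample size comes only from the randomness of $T$.

With many communities we can identify the law of $T$, in both the assortative and the disassortative case.

**Theorem 1.2.** *For every positive $\theta\ne1$ there are $\gamma>0$ and $q_0$ such that for each $q\ge q_0$, Theorem 1.1 applies and the following hold for some $\varsigma>0$.*

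1. *$(T-d_*n/2)/\sqrt n$ converges in distribution to $\mathsf N(0,\varsigma^2)$.*
2. *For fixed $s$, a posterior sample drawn at time $T+s$ has accuracy at least $1-q^{-\gamma}$ with probability at least $1-Ce^{-cs}-o(1)$.*
3. *Consider $\mathcal G(n,q,\frac an,\frac bn)$ with $a/b=\theta$ and average degree $d_*+t/\sqrt n$. Fix a target accuracy in $(1/q,1-q^{-\gamma}]$, and let $\alpha_n\to0$ with $\log(1/\alpha_n)=o(\sqrt n)$. The best probability of reaching the target and the best power at level $\alpha_n$ both converge to*
$$\mathbb P\Big(\mathsf N(0,1)\le \frac{t}{\sqrt{4\varsigma^2+2d_*}}\Big).$$

Thus a bounded number of edges takes the attainable accuracy from that of guessing to nearly $1$.

We do not prove the Gaussian law for small $q$. Theorem 1.1 says nothing when $d_*=d_{\rm KS}$, as happens for $q=2$ and, by [OAI26], for $q=3$.

### 1.2 Proof techniques

Split the likelihood ratio into the contribution of labelings nearly orthogonal to $\sigma^\star$ and the contribution of the rest. The local second moment estimate of [MSS] yields a supermartingale that bounds the first part at all times simultaneously. So whenever the likelihood ratio is large, the posterior is correlated with the truth.

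Conversely, suppose that labelings correlated with the truth have posterior mass $e^{-t}$. Then $O(t)$ further edges multiply the likelihood ratio by $e^t$. This must be shown at all times at once, and a union bound over $n$ times would cost $\log n$ edges. We avoid that loss by showing that only $e^{O(t)}$ times can be of this kind before the likelihood ratio becomes large.

For Theorem 1.2 we first prove that a posterior sample is either nearly orthogonal to $\sigma^\star$ or nearly equal to it. The time $T$ is then governed by the free energy of a ball around $\sigma^\star$. Correlations inside this ball are summable. This lets us cut the graph into independent blocks at a cost of $o(\sqrt n)$, which gives both the Gaussian law and its centering.

### 1.3 Further related work

**Thresholds.** The closest work is [MSS]. For general factor models it proves contiguity below $\min(d_*,d_{\rm KS})$, proves orthogonality above $d_*$ under a condition called (MIN), and asks whether $d_*\le d_{\rm KS}$. That inequality was known for graph block models [AS18], for hypergraph block models with uniform prior [SZ22], and for the condensation threshold under a concavity assumption [CKM20]. Under convexity assumptions, [CKPZ18] gives a formula for $d_*$.

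**Critical windows.** Related windows have been found for the random energy model [BKL02], for hypergraph cores [DM08], and for planted stars [NPW26]. In channel coding, sequential stopping is known to remove the $\sqrt n$ term [PPV11]. We know of no earlier hitting time theorem for weak recovery, nor of an earlier limit law for a block model transition below $d_{\rm KS}$.

**Borrowed ideas.** Comparing a log partition function with accumulated overlap is familiar from directed polymers [CSY03]. Padding a sample is a form of sample amplification [AGSV20]. Lemma 4.2 is robust reconstruction in the sense of [JM04]. Section 5 follows the separability strategy for colorings in [CV13], and the role of the planted cluster goes back to [BCHRV16]. Section 6 uses disagreement percolation [vdB93] and interpolation between a system and its parts [BGT13].

## 2 Main results in the general case

### 2.1 Planted factor models

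Fix $q,k\ge2$ and a fully supported law $\pi$ on $[q]$. Fix a finitely supported law $p$ on functions $\psi:[q]^k\to(0,\infty)$, invariant under permuting the arguments. We assume throughout:

**(SYM)** $\ \mathbb E_{x\sim\pi^k}[\psi(x)\mid x_s=i]=1$ for all $\psi\in{\rm supp}(p)$, $s\in[k]$ and $i\in[q]$.

A clause is $c=(\psi,v_1,\dots,v_k)$, with null law $\nu=p\otimes{\rm Unif}([n]^k)$. For $\sigma\in[q]^n$ define $f_\sigma$ by
$$1+f_\sigma(c)=\frac{\psi(\sigma_{v_1},\dots,\sigma_{v_k})}{\mathbb E_\nu\,\psi(\sigma_{v_1},\dots,\sigma_{v_k})}\in[B^{-1},B],$$
where $B>1$ depends only on the model.

Under $\mathbb Q$ the clauses $c_1,c_2,\dots$ are independent with law $\nu$. Under $\mathbb P$ we draw $\sigma^\star\sim\pi^n$, and then independent clauses with law $(1+f_{\sigma^\star})\nu$. Put $G_m=(c_1,\dots,c_m)$. The likelihood ratio $L_m$ and the posterior $\mu_m$ are given by
$$L_{\tau,m}=\prod_{j\le m}(1+f_\tau(c_j)),\qquad L_m=\sum_\tau\pi^n(\tau)L_{\tau,m},\qquad \mu_m(\tau)=\frac{\pi^n(\tau)L_{\tau,m}}{L_m}.$$

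The model at degree $d$ is $G_{\mathbf m}$, with an independent $\mathbf m\sim{\rm Poi}(dn/k)$. Accuracy is
$$A(\sigma,\tau)=\max_{\Gamma\in S_q}\frac1q\sum_{i}\frac{|\{v:\sigma_v=i,\ \tau_v=\Gamma(i)\}|}{|\{v:\sigma_v=i\}|}.$$
Weak recovery is possible at $d$ if $\limsup_n\mathbb EA(\sigma^\star,\hat\sigma)>1/q$ for some estimators, and $d_*$ is the infimum of such $d$. Detection is possible if there are tests whose two error probabilities both tend to $0$.

Let $\mathcal H$ be the space of mean-zero functions in $L^2(\pi)$. Define $\Phi_\psi$ on $\mathcal H$ by $\Phi_\psi g(i)=\mathbb E_{\pi^k}[\psi(x)g(x_2)\mid x_1=i]$. The map $\mathcal M(Y)=\mathbb E_p\,\Phi_\psi Y\Phi_\psi^*$ is self-adjoint for the Hilbert–Schmidt inner product [MSS, Lemma 3.2]. Writing $\lambda_{\rm KS}$ for its norm, set $d_{\rm KS}=1/((k-1)\lambda_{\rm KS})$.

### 2.2 Main results for the factor models

Let $e_i=\delta_i-\pi\in\mathbb R^q$. We measure correlation by
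$$h(\sigma,\tau)=\Big\|\frac1n\sum_v e_{\sigma_v}e_{\tau_v}^{\mathsf T}\Big\|_F^2\in[0,4].$$
Fix a finite $d_0<d_{\rm KS}$ and put $M=\lfloor d_0n/k\rfloor$. Fix $r\in(0,r_0]$, where $r_0$ is given by Lemma 3.2. Define
$$X_m=\mu_m\{\tau:h(\sigma^\star,\tau)>r\},\qquad T=\min\{m:X_m\ge\tfrac12\}\wedge M .$$
So $T$ is the first time at which a posterior sample is at least as likely as not to be correlated with the truth. Changing $r$ moves $T$ by a tight amount, by (3.3) below.

Constants $c,C>0$ may depend on the model, $d_0$ and $r$, and $n$ is large.

**Theorem 2.1.** *Let $1\le t\le cn$. With $\mathbb P$-probability at least $1-Ce^{-t}$, the following hold for all $m\le M$.*

1. *If $m<T$, then $e^{-t}\le L_m\le2e^t$.*
2. *If $m\le T-Ct$, then $X_m\le e^{-t}$.*
3. *If $m\ge T+Ct$, then $X_m\ge1-e^{-t}$ and $L_m\ge e^{2t}$.*

**Theorem 2.2.** *There is $\eta_0>0$ such that the following hold for $e^{-cn}\le\alpha\le e^{-3}$.*

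1. *For each $\eta>0$ there are $c_\eta,C_\eta>0$ such that, for every stopping rule $S$, every estimator $\hat\sigma$ computed at time $S$ and every $s\geq1$,*
$$\mathbb P\big(S\le T-s,\ A(\sigma^\star,\hat\sigma)\ge1/q+\eta\big)\le C_\eta e^{-c_\eta s}.$$
2. *Every sequential test $S$ of level $\alpha$ satisfies $\mathbb P(S<T)\le C\sqrt\alpha$.*
3. *The rule $S_\alpha=\min\{m:L_m\ge1/\alpha\}$ has level $\alpha$. Outside an event of probability $C\alpha^{1/3}$ we have $T\le S_\alpha\wedge M\le T+C\log(1/\alpha)$, and if $S_\alpha\le M$ then a sample from $\mu_{S_\alpha}$ has accuracy at least $1/q+\eta_0$.*

**Theorem 2.3.**

1. *If $m_0$ is a median of $T$, then $\mathbb P(|T-m_0|>y)\le Ce^{-cy^2/n}$.*
2. *If $m+j\le M-\sqrt n$, then $\mathbb P(m<T\le m+j)\le C(j+\log n)/\sqrt n$.*
3. *Let $\mathbf m$ be deterministic or Poisson, with mean at most $d_1n/k$ for some $d_1<d_0$. Let $0<\eta\le\eta_0$, and let $\alpha_n\to0$ with $\log(1/\alpha_n)=o(\sqrt n)$. Then the following hold up to events of probability $o(1)$.*
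   - *On $\{T>\mathbf m\}$, any given estimator based on $G_{\mathbf m}$ has accuracy below $1/q+\eta$, and any given test of level $\alpha_n$ accepts the null.*
   - *On $\{T\le\mathbf m\}$, a posterior sample has accuracy at least $1/q+\eta_0$, and $L_{\mathbf m}\ge1/\alpha_n$.*

By part 3, the best probability of recovery and the best power both equal $\mathbb P(T\le\mathbf m)+o(1)$. In particular, if detection is possible at some $d_1<d_0$, then $T\le M-cn$ with high probability. Theorem 1.1 follows.

The last result makes no assumption beyond those of Section 2.1.

**Theorem 2.4.** *We have $d_*\le d_{\rm KS}$. For $d<d_*$ the planted and null models are mutually contiguous. For $d>d_*$, along a subsequence of $n$, there are tests whose two errors are both at most $e^{-cn}$.*

## 3 Proofs of the hitting time theorems

**Notation.** Let $\rho_\sigma$ be the empirical law of $\sigma$, and $R$ the joint empirical law of $(\sigma,\tau)$. Let $\langle\cdot\rangle_m$ be the average over two independent samples from $\mu_m$. Put
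$$\kappa(\sigma,\tau)=\mathbb E_\nu f_\sigma f_\tau,\qquad\kappa_+=\max(\kappa,0).$$
We have $h(\sigma,\tau)=\langle K_\sigma,K_\tau\rangle_F$ with $K_\sigma(u,v)=e_{\sigma_u}\cdot e_{\sigma_v}/n$. So both $h$ and $\kappa$ are positive semidefinite kernels.

### 3.1 Preliminary estimates

**Lemma 3.1.** *With $\xi=\|\rho_\sigma-\pi\|$ small, $\ c\sqrt h-C\xi\le A(\sigma,\tau)-1/q\le C\sqrt h+C\xi$.*

*Proof.* Let $Y={\rm diag}(\pi)^{-1}\frac1n\sum_ve_{\sigma_v}e_{\tau_v}^{\mathsf T}$. Up to an error $O(\xi)$, the quantity $A-1/q$ equals $\max_\Gamma\frac1q\sum_iY_{i\Gamma(i)}$. This gives the upper bound.

We have $Y\mathbf 1=0$ and $\pi^{\mathsf T}Y=0$, so the average over $\Gamma$ is zero. If the maximum is also zero, then all these sums vanish. Comparing permutations that differ by a transposition gives $Y_{ij}=a_i+b_j$, and the two constraints force $Y=0$. Compactness and homogeneity give the lower bound. ∎

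**Lemma 3.2.** *Let $\sigma,\tau$ be independent with law $\pi^n$.*

*(a) For any $r>0$ and any finite $d_0$, there is $\varepsilon\in(0,1]$ with $\mathbb E[(1+\kappa_+)^M;\,h>r,\ \kappa\le\varepsilon]\le Ce^{-cn}$.*

*(b) If $d_0<d_{\rm KS}$, there is $r_0>0$ such that $\mathbb E[(1+\kappa_+)^M;\,h\le r,\ \|\rho_\sigma-\pi\|\le r]\le C$ for all $r\le r_0$.*

*Proof.* By Hoeffding's inequality, for each fixed $\sigma$,
$$\pi^n\{\tau:h(\sigma,\tau)>r\}\le Ce^{-c_rn}.\tag{3.1}$$
Part (a) follows by taking $\varepsilon d_0<c_r$.

For (b), put $Y=R-\pi\pi^{\mathsf T}$ and $\chi^2=\sum_{i,j} Y_{ij}^2/(\pi_i\pi_j)$. The Taylor expansion in [MSS, Lemma 5.6] gives
$$\log(1+\kappa_+)\le\tbinom k2\lambda_{\rm KS}\chi^2+C\|Y\|^3.$$
For small $Y$, Stirling's formula bounds the probability of each value of $R$ by $Cn^{-(q^2-1)/2}\exp(-n\chi^2/2+Cn\|Y\|^3)$. Since $M\binom k2\lambda_{\rm KS}\le\frac n2\,d_0/d_{\rm KS}$, the region $\|Y\|\le\xi$ contributes $O(1)$ for a small fixed $\xi$.

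The complement has probability at most $Ce^{-c\xi^2n}$. The function $\kappa$ is Lipschitz in $R$, and by (SYM) it vanishes when $R=\pi\rho_\tau^{\mathsf T}$. Hence $|\kappa|\le C\sqrt r$ on the event in (b), and the complement contributes $o(1)$ when $r_0$ is small. ∎

**Lemma 3.3.** *(a) For $m\le M$, $\ \mathbb P(|\log L_m-\mathbb E\log L_m|>y)\le Ce^{-cy^2/n}$.*

*(b) For any prior on $\sigma^\star$, $\ \mathbb E[\log(L_{m+2}/L_m)\mid G_m]\ge\langle\kappa^2\rangle_m/(2B^2)$.*

*Proof.* Changing a clause changes $\log L_m$ by $O(1)$. Changing a label changes the clause law by $O(1/n)$ in total variation, and so changes $\mathbb E[\log L_m\mid\sigma^\star]$ by $O(1)$. Two applications of the bounded differences inequality give (a).

For (b), let $Z=L_{m+2}/L_m\le B^2$. Conditionally on $G_m$,
$$\mathbb E\log Z=\mathbb E_{\mathbb Q}[Z\log Z-Z+1]\ge\frac{\mathbb E_{\mathbb Q}(Z-1)^2}{2B^2}=\frac{2\langle\kappa\rangle_m+\langle\kappa^2\rangle_m}{2B^2}.$$
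Finally $\langle\kappa\rangle_m\ge0$, since $\kappa$ is positive semidefinite. ∎

### 3.2 Proof of Theorem 2.1

Take $\varepsilon$ from Lemma 3.2(a). Put
$$S=\min\{m:L_m\ge e^{3t}\},\qquad\mathcal E_m=\big\{\mu_m\{\tau:\kappa(\sigma^\star,\tau)>\varepsilon\}\ge e^{-2t}\big\}.$$

**Lemma 3.4.** *There is $C_1$ such that the following holds for $t\ge1$ and $s=\lceil C_1t\rceil$. With probability at least $1-Ce^{-t}$, every $m<S\wedge M$ at which $\mathcal E_m$ occurs satisfies $L_{m+s}\ge e^{4t}L_m$.*

*Proof.* Fix $m$. Put $\gamma_0=\varepsilon/(4B^2)$ and
$$Y=\sum_\tau\mu_m(\tau)\prod_{j=m+1}^{m+s}(1+\gamma_0f_\tau(c_j)).$$
A change of measure gives $\mathbb E[YL_m/L_{m+s}\mid G_m]=\mathbb E_{\mathbb Q}[Y\mid G_m]=1$.

If $\kappa(\sigma^\star,\tau)>\varepsilon$, then
$$\mathbb E[(1+\gamma_0f_\tau(c_j))^{-1}\mid\sigma^\star]\le1-\gamma_0\varepsilon+2\gamma_0^2B^2\le e^{-\gamma_0\varepsilon/2}.$$
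Restrict the sum defining $Y$ to these $\tau$ and apply Jensen's inequality. On $\mathcal E_m$ this gives $\mathbb E[Y^{-1}\mid G_m,\sigma^\star]\le e^{2t-\gamma_0\varepsilon s/2}$. By Cauchy–Schwarz,
$$\mathbb E[\mathbf 1_{\mathcal E_m}(L_m/L_{m+s})^{1/2}\mid G_m]\le e^{t-\gamma_0\varepsilon s/4},$$
and therefore
$$\mathbb P(\mathcal E_m,\ L_{m+s}<e^{4t}L_m\mid G_m)\le e^{3t-\gamma_0\varepsilon s/4}.\tag{3.2}$$

Next we count the times at which $\mathcal E_m$ can occur. On $\mathcal E_m$, Cauchy–Schwarz in $L^2(\nu^2)$ gives
$$\varepsilon^2e^{-2t}\le\sum_\tau\mu_m(\tau)\kappa(\sigma^\star,\tau)^2=\Big\langle f_{\sigma^\star}^{\otimes2},\sum_\tau\mu_m(\tau)f_\tau^{\otimes2}\Big\rangle\le B^2\langle\kappa^2\rangle_m^{1/2}.$$
So $\mathcal E_m$ implies $\langle\kappa^2\rangle_m\ge ce^{-4t}$, and this event is determined by $G_m$. By Lemma 3.3(b) and telescoping,
$$\mathbb E\sum_{m<S\wedge M}\langle\kappa^2\rangle_m\le2B^2\,\mathbb E\sum_{m<S\wedge M}\log\frac{L_{m+2}}{L_m}\le Ct.$$
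The expected number of such times before $S\wedge M$ is thus at most $Cte^{4t}$. Summing (3.2) over them and taking $C_1$ large proves the lemma. ∎

*Proof of Theorem 2.1.* The process $1/L_m$ is a $\mathbb P$-martingale. Apply the maximal inequality from time $0$ and from time $S$. Outside probability $2e^{-t}$,

(i) $L_m\ge e^{-t}$ for all $m$, and $L_m\ge e^{2t}$ for all $m\ge S$.

Given $\sigma^\star$, each process $L_{\tau,m}(1+\kappa_+(\sigma^\star,\tau))^{M-m}$ is a supermartingale. Hence for any set $\mathcal D$ of pairs,
$$\mathbb P\Big(\max_{m\le M}L_m\,\mu_m\{\tau:(\sigma^\star,\tau)\in\mathcal D\}\ge x\Big)\le x^{-1}\mathbb E[(1+\kappa_+)^M;\mathcal D].$$
Apply this to the two sets in Lemma 3.2, and note that $\|\rho_{\sigma^\star}-\pi\|\le r$ outside probability $Ce^{-cn}$. Using (i) and $t\le cn$, we find that outside probability $Ce^{-t}$, for all $m\le M$,

(ii) $L_m(1-X_m)\le e^t$;

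(iii) $\mu_m\{\tau:h(\sigma^\star,\tau)>r,\ \kappa(\sigma^\star,\tau)\le\varepsilon\}\le e^{-2t}$.

Assume (i)–(iii) and the conclusion of Lemma 3.4. Part 1 follows from (i) and (ii). Also (ii) gives $T\le S$.

Suppose that $m<S\wedge M$ and $X_m\ge e^{-t}$. Then (iii) implies $\mathcal E_m$. So $L_{m+s}\ge e^{3t}$, that is, $S\le m+s$. For $m<T-s$ this would contradict $T\le S$, which proves part 2.

Taking $m=T$, when $T<S\wedge M$, we obtain
$$T\le S\wedge M\le T+s.\tag{3.3}$$
The same argument shows $S\le T+s$ whenever $T<M$. Part 3 now follows from (i) and (ii). ∎

### 3.3 Proof of Theorem 2.2

For part 3 take $t=\frac13\log(1/\alpha)$, so that $S_\alpha=S$. The level is at most $\alpha$ because $L_m$ is a $\mathbb Q$-martingale. The remaining claims follow from (3.3), (ii) and Lemma 3.1.

For part 2, Theorem 2.1(1) and a change of measure give $\mathbb P(S<T)\le Ce^{-t}+2e^t\alpha$. Take $e^{-t}=\sqrt\alpha$.

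For part 1, we may assume $s\le M$. By Lemma 3.1, outside probability $C_\eta e^{-c_\eta n}$, accuracy $1/q+\eta$ implies $h(\sigma^\star,\hat\sigma)\ge\eta'$ for some $\eta'(\eta)>0$. Put $r'=\min(r,\eta'^2/8)$ and
$$\mathcal D=\big\{\tau:h(\tau,\hat\sigma)\ge\eta',\ \ \mu_S\{\tau':h(\tau,\tau')>r'\}\le e^{-t}\big\}.$$
Let $w=\mu_S(\mathcal D)$. Since $h$ is positive semidefinite and at most $4$,
$$(\eta'w)^2\le4\sum_{\tau,\tau'\in\mathcal D}\mu_S(\tau)\mu_S(\tau')h(\tau,\tau')\le4(r'w^2+4e^{-t}w).$$
So $w\le32e^{-t}/\eta'^2$. Given the information available at time $S$, the labeling $\sigma^\star$ has law $\mu_S$. Hence $\mathbb P(\sigma^\star\in\mathcal D)\le32e^{-t}/\eta'^2$.

Now take $t=c_\eta s$. Apply Theorem 2.1(2) with $r'$, and apply (3.3) with both $r$ and $r'$. Outside probability $C_\eta e^{-t}$, the event in part 1 implies $\sigma^\star\in\mathcal D$. ∎

### 3.4 Proof of Theorem 2.3

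*Part 1.* We may assume that $y$ is an integer with $C\sqrt n\le y\le M$. Use Theorem 2.1 with $t=cy$.

Let $m=m_0+y\le M$. Then $\log L_m\ge2t$ with probability at least $1/3$, so $\mathbb E\log L_m\ge2t-C\sqrt n$ by Lemma 3.3(a). On $\{T>m\}$ we have $\log L_m\le t+1$ outside probability $Ce^{-t}$. Lemma 3.3(a) now bounds the upper tail.

For the lower tail let $m=m_0-1$. Then $\log L_m\le C$ with probability at least $1/3$, so $\mathbb E\log L_m\le C\sqrt n$. On $\{T<m_0-y\}$ we have $\log L_m\ge2t$ outside probability $Ce^{-t}$, and we conclude in the same way.

*Part 2.* By (3.1), $X_m\le CB^{2m}e^{-c_rn}$. So $T\ge cn$ always, and we may assume $m\ge cn/2$.

Given $\sigma^\star$, insert one null clause at a uniform position among $i$ planted clauses. With respect to $i+1$ planted clauses, the result has density $\frac1{i+1}\sum_l(1+f_{\sigma^\star}(c_l))^{-1}$. The total variation distance is therefore at most $B/\sqrt{i+1}$. Iterating, $G_m$ padded with $j'$ null clauses is within $Bj'/\sqrt m$ of $G_{m+j'}$. Under $\mathbb Q$ the two have the same law.

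Take $t=\log n$ and $j'=j+\lceil C\log n\rceil$, and apply the test $L_{m+j'}\ge n^2$ to the padded sample. Its level is at most $n^{-2}$. By Theorem 2.1(3), its power is at least
$$\mathbb P(T\le m+j)-C/n-Bj'/\sqrt m.$$
It is a randomized test based on $G_m$, so by Theorem 2.1(1) its power is at most $\mathbb P(T\le m)+C/n$. Part 2 follows.

*Part 3.* By part 2, $|T-\mathbf m|$ exceeds any given $o(\sqrt n)$ with high probability. The claims on $\{T>\mathbf m\}$ follow from Theorem 2.2(1) and from the change of measure in Theorem 2.2(2). The claims on $\{T\le\mathbf m\}$ follow from Lemma 3.1 and Theorem 2.1(3) with $t=\log(1/\alpha_n)$. ∎

## 4 The weak recovery threshold and the Kesten–Stigum threshold

Here we prove Theorem 2.4. In this section $d_0$ is any finite number. For $U\subset[n]$, a superscript $U$ means that the prior is conditioned on $\sigma^\star_U$.

**Lemma 4.1.** *For each $\eta>0$ there are $\vartheta_0,c>0$ with the following property. If $|U|\le\vartheta_0n$ and $\mathbb E\langle h\rangle^U_m\ge\eta$, then for $m\le m'\le M$,*
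$$\mathbb E\log L_{m'}\ge c(m'-m-1)-|U|\log q.$$

*Proof.* The quantity $\mathbb E\langle h\rangle_j^U=\mathbb E\|\mathbb E[K_{\sigma^\star}\mid G_j,\sigma^\star_U]\|_F^2$ is nondecreasing in $j$. So for $j\ge m$, two posterior samples satisfy $h>\eta/2$ with probability at least $\eta/8$.

The two samples have the same joint law as $\sigma^\star$ and one sample. Let $\mathcal D=\{h>\eta/2,\ \kappa\le\varepsilon\}$. By Lemma 3.2(a),
$$\mathbb E\big[L^U_j\,\mu^U_j\{\tau:(\sigma^\star,\tau)\in\mathcal D\}\big]\le(\min_i\pi_i)^{-|U|}Ce^{-c_1n}.$$
Also $\mathbb P(L_j^U\le e^{-c_1n/3})\le e^{-c_1n/3}$. For small $\vartheta_0$, it follows that $\mathcal D$ has probability $o(1)$. Thus $\mathbb E\langle\kappa^2\rangle_j^U\ge\varepsilon^2\eta/16$.

Summing Lemma 3.3(b) gives $\mathbb E\log L^U_{m'}\ge c(m'-m-1)$. Finally, $\mathbb E\log L^U_{m'}-\mathbb E\log L_{m'}$ is the mutual information between $G_{m'}$ and $\sigma^\star_U$, which is at most $|U|\log q$. ∎

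**Lemma 4.2.** *Let $d>d_{\rm KS}$ and $m=\lceil dn/k\rceil$. There is $\eta>0$ such that, for every $\vartheta\in(0,1)$ and $|U|=\lfloor\vartheta n\rfloor$, we have $\liminf_n\mathbb E\langle h\rangle_m^U\ge\eta$.*

*Proof.* The neighborhood of a uniform variable $o$ converges locally to a tree. In this tree each variable has ${\rm Poi}(d)$ child clauses with weights drawn from $p$. A parent with label $i$ gives the children of a clause labels with law $\psi(i,\cdot)\pi^{k-1}$. Each variable lies in $U$ independently with probability $\vartheta$.

Let $\hat e_i\in\mathcal H$ represent evaluation at $i$. For a child $u$ of $o$, let $\Phi_u$ be the corresponding operator. Given the weights, $\mathbb E[\hat e_{\sigma_u}\mid\sigma_o]=\Phi_u^*\hat e_{\sigma_o}$.

The complexification of $\mathcal M$ preserves the cone of positive semidefinite operators. By the Perron–Frobenius theorem for cones, after taking real parts, there is a positive semidefinite $V\ne0$ with $\mathcal M(V)=\lambda_{\rm KS}V$. Put $\Lambda=d/d_{\rm KS}>1$ and define
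$$W_0=\vartheta^{-1}\mathbf 1\{o\in U\}V\hat e_{\sigma_o},\qquad W_{l+1}=\Lambda^{-1}\sum_u\Phi_uW_l^{(u)},$$
where $W^{(u)}_l$ is computed in the subtree of $u$. By induction, $\mathbb E[W_l\mid\sigma_o]=V\hat e_{\sigma_o}$.

Let $\Sigma_l=\mathbb E\,{\rm Cov}(W_l\mid\sigma_o)$, and condition on the first generation. By (SYM), each child label has law $\pi$ given the weights. Hence
$$\Sigma_{l+1}=\Lambda^{-2}d(k-1)\mathcal M(\Sigma_l)+\Sigma',$$
where $\Sigma'$ depends on neither $l$ nor $\vartheta$. So $\|\Sigma_{l+1}\|_F\le\Lambda^{-1}\|\Sigma_l\|_F+\|\Sigma'\|_F$. For $l$ large enough we get $\mathbb E\|W_l\|^2\le C$, with $C$ independent of $\vartheta$. On the other hand, $\mathbb E\langle W_l,\hat e_{\sigma_o}\rangle={\rm tr}\,V>0$.

Truncate $W_l$ and evaluate it in the graph. By Cauchy–Schwarz, the vectors $y_v=\mathbb E[e_{\sigma^\star_v}\mid G_m,\sigma_U^\star]$ satisfy $\frac1n\sum_v\mathbb E\|y_v\|^2\ge c$ for large $n$, with $c$ independent of $\vartheta$. To finish, note that
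$$\langle h\rangle^U_m\ge\Big\|\frac1n\sum_vy_vy_v^{\mathsf T}\Big\|_F^2\ge\frac1q\Big(\frac1n\sum_v\|y_v\|^2\Big)^2.\qquad∎$$

*Proof of Theorem 2.4.* Let $d>d_{\rm KS}$. Apply Lemma 4.2 at a degree between $d_{\rm KS}$ and $d$, and then Lemma 4.1 with $\vartheta$ small. This gives $\mathbb E\log L_{\mathbf m}\ge cn$ at degree $d$. By [MSS, Theorem 2.8(1)], this relative entropy is $o(n)$ whenever $d<d_*$. Hence $d_*\le d_{\rm KS}$.

Contiguity for $d<d_*$ now follows from [MSS, Theorem 2.5], which proves it for $d<\min(d_*,d_{\rm KS})$.

Finally let $d_*<d_1<d_2<d$, and put $m_i=\lceil d_in/k\rceil$. By Lemma 3.1, along a subsequence some estimator based on $G_{m_1}$ has $\mathbb Eh(\sigma^\star,\hat\sigma)\ge c$. By Cauchy–Schwarz, $\mathbb E\langle h\rangle_{m_1}\ge c^2/4$. Lemma 4.1 with $U=\emptyset$ gives $\mathbb E\log L_{m_2}\ge c'n$.

Reject the null when $\mathbf m\ge m_2$ and $\log L_{m_2}\ge c'n/2$. Both errors are exponentially small, by Markov's inequality, Lemma 3.3(a) and the Poisson tail bound. ∎

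## 5 The overlap gap for many communities

From now on $k=2$, $\pi$ is uniform, and $\psi(x,y)=\theta^{\mathbf 1\{x=y\}}/z$ with $z=1+(\theta-1)/q$. We may take $B=\max(\theta,1/\theta)$. Put
$$N=\frac nq,\qquad I=\theta\log\theta-\theta+1,\qquad\Delta=\frac d{qz},\qquad\beta=\frac{\Delta I}{2\log q}.$$

Choose $\gamma$ small in terms of $\theta$, then $\xi$ small in terms of $\gamma$, then $q$ large. Set
$$\delta=q^{-3\gamma},\qquad\mathcal I=\{d:|\beta-1|\le q^{-2\gamma}\}.$$
On $\mathcal I$ we have $d\asymp q\log q$, while $d_{\rm KS}\asymp q^2$. We take $d_0=d_{\rm KS}/2$.

In this section the constants in $O(\cdot)$ depend only on $\theta$, and $o_q(1)$ refers to $q\to\infty$. Terms $o(n)$ refer to $n\to\infty$ with $q$ fixed. A probability is *negligible* if it is smaller than every power of $n$, uniformly in $d\in\mathcal I$.

In the *Poisson model*, given $\sigma^\star$, each ordered pair $(u,v)$ carries an independent ${\rm Poi}(\frac d{2n}\psi(\sigma^\star_u,\sigma^\star_v))$ number of edges. Conditioned on having $m$ edges, it is $G_m$.

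Call a labeling *balanced* if its class sizes are within $n^{3/5}$ of $N$. If $\sigma^\star$ is balanced and $d=2m/n$, the conditioning event has probability of order $n^{-1/2}$. So negligible events in the Poisson model are negligible for $G_m$. For balanced $\tau$ and $m\le d_0n$,
$$\Big|\log L_{\tau,m}-\sum_{uv\in G_m}\log\psi(\tau_u,\tau_v)\Big|\le C_qn^{1/5}.\tag{5.1}$$

**Lemma 5.1.** *Let $G$ have independent Poisson edge counts. Given $G$, draw $\tau$ from a law $\omega_G$ with $\omega_{G+e}(\tau)\le\Lambda\,\omega_G(\tau)$ for every edge $e$. Then, given $\tau$, the graph $G$ is stochastically dominated by the Poisson graph with all means multiplied by $\Lambda$.*

*Proof.* The density with respect to the latter graph is proportional to $\omega_G(\tau)\Lambda^{-|G|}$, which is decreasing in $G$. Apply the Harris inequality. ∎

For a posterior sample the lemma applies with $\Lambda=B^2$, conditionally on $\sigma^\star$.

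**Proposition 5.2.** *Let $2m/n\in\mathcal I$ and $\tau\sim\mu_m$. Outside a negligible event, one of the following holds.*

*(a) $h(\sigma^\star,\tau)\le r$.*

*(b) After relabeling, each class of $\tau$ shares at least $(1-\delta)N$ vertices with the corresponding true class.*

*If $\beta\le1-q^{-2\gamma}/2$, then (a) holds outside a negligible event.*

We condition on a balanced $\sigma^\star$ with classes $V_x$, and set $d=2m/n$. The *profile* of a vertex set $S$ is $\rho_x=|S\cap V_x|/N$. Let $e(S)$ be the number of edges inside $S$. Call $S$ a *candidate* if
$$\big||S|-N\big|\le n^{3/5}\quad\text{and}\quad|e(S)-\theta N\Delta/2|\le n^{2/3}.$$
The true classes are candidates outside a negligible event. Call $S$ *spread* if $\max_x\rho_x\le\xi$, and *matched* if $\max_x\rho_x\ge1-\delta$.

If $Y$ is Poisson with mean $yN\Delta/2$, then Markov's inequality for $\theta^Y$ gives
$$\mathbb P(Y=y'N\Delta/2)\le\exp\Big(\tfrac{N\Delta}2\big[(\theta-1)y-y'\log\theta\big]\Big).\tag{5.2}$$
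For $y=1$ and $y'=\theta$ the right side is $q^{-\beta N}$. There are only polynomially many profiles and relevant edge counts, so we may treat each separately.

**Lemma 5.3.** *Outside a negligible event, every candidate is spread or matched.*

*Proof.* By Chernoff bounds and union bounds we may assume two facts.

- **(D1)** For all $A\subset V_x$ and $A'\subset V_y$, the number of edges in $A\times A'$ is within $N\Delta^{2/3}$ of its mean. Indeed, there are $4^{N+o(n)}$ choices, and each fails with probability $\exp(-\Omega(N\Delta^{1/3}))$.
- **(D2)** For all $A\subset V_x$ with $|A|\ge\delta N/2$, the number of edges of $V_x$ meeting $A$ is $1+O(\sqrt\gamma)$ times its mean. Indeed, there are at most $q^{4\gamma|A|}$ sets of a given size, and the mean is of order $|A|\log q$.

Let $S$ be a candidate and let $t_1=\rho_x$ be the largest entry of its profile.

*Case 1: $1-\gamma\le t_1\le1-\delta$.* We have $e(S)=e(V_x)+o(n)$. By (D2) with $A=V_x\setminus S$, the edges of $S$ that are not inside $V_x$ must number
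$$\tfrac{N\Delta}2(1-t_1^2)(\theta+O(\sqrt\gamma)).$$
For a fixed $S$ their mean is $\frac{N\Delta}2(1-t_1^2)(1+O(\gamma))$. By (5.2), this event has probability at most $q^{-N(1-t_1^2)(1-O(\sqrt\gamma))}$. There are at most $q^{N(1-t_1)(1+7\gamma)}$ such sets. Since $1+t_1\ge2-\gamma$, the union bound is exponentially small.

*Case 2: $\xi\le t_1\le1-\gamma$.* Let $S'$ be the union of the pieces $S\cap V_y$ with $\rho_y\ge\Delta^{-1/10}$. Let $t$ and $s$ be the sums of $\rho_y$ and of $\rho_y^2$ over these pieces. Then $s\le t^2$ and $t-s\ge\xi\gamma$.

By (D1), $e(S')=\frac{N\Delta}2(t^2+(\theta-1)s+o_q(1))$. So the other edges of $S$ must have, in the notation of (5.2),
$$y'=1-t^2+(\theta-1)(1-s)+o_q(1),\qquad\text{while}\qquad y=1-t^2+o_q(1).$$
Since $\theta-1-\log\theta\ge0$ and $1-t^2\le1-s$, the bracket in (5.2) is at most $-(1-s)I+o_q(1)$. The probability is therefore at most $q^{-N(1-s-o_q(1))}$. There are at most $q^{N(1-t+o_q(1))}$ such sets, so again the union bound is exponentially small. ∎

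*Proof of Proposition 5.2.* The pairs $(\tau,G_m)$ and $(\sigma^\star,G_m)$ have the same law. So we may assume that all classes $S_j$ of $\tau$ are candidates. By Lemma 5.3, each is spread or matched.

Let $\rho_j$ be the profile of $S_j$. These profiles form a doubly stochastic matrix, up to $o(1)$. Let $J$ be the set of matched classes, and put $u=q-|J|$.

*Step 1: a moment bound.* Let $H$ denote entropy, and put ${\rm KL}_j=\log q-H(\rho_j)$. The number of labelings with the given profiles is $q^n\exp(-N\sum_j{\rm KL}_j+o(n))$. For each of them, in the Poisson model,
$$\log\mathbb E\prod_{vv'\in G}\psi(\tau_v,\tau_{v'})=\frac{N\Delta}2\cdot\frac{(\theta-1)^2}{z}\sum_j\|\rho_j-\pi\|^2+o(n).$$
The edges inside $S_j$ contribute $\frac{N\Delta}2(\theta/z-1)(1+(\theta-1)\|\rho_j\|^2)$ to this expression. For $j\in J$ we use the fact that $S_j$ is a candidate to replace this contribution by $\frac{N\Delta}2\theta\log(\theta/z)$.

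By (5.1), the expected contribution of these labelings to $L_m$ is then at most $\exp(N\sum_jF_j+o(n))$, where
$$F_j=\begin{cases}O(\log q)\|\rho_j-\pi\|^2-{\rm KL}_j,&j\notin J,\\[2pt](\beta-1)\log q+H(\rho_j)+O(q^{-1}\log q),&j\in J.\end{cases}$$
We have $L_m\ge e^{-\sqrt n}$ outside a negligible event. So profiles with $\sum_jF_j$ negative and bounded away from $0$ can be discarded.

Write ${\rm KL}_j=\sum_x\phi(\rho_{jx})$ with $\phi(y)=y\log(qy)-y+1/q\ge0$. For $0\le y\le\xi$ we have
$$\phi(y)\ge\frac{\log q}{4\xi}(y-1/q)^2.$$
To see this, use $\phi''\ge\sqrt q$ for $y\le q^{-1/2}$, and $\phi(y)\ge y(\frac12\log q-1)$ for larger $y$. Hence $F_j\le-{\rm KL}_j/2$ for $j\notin J$. This excludes the case $J=\emptyset$, $h>r$.

For $j\in J$ we have $H(\rho_j)=O(\delta\log q)$. So $F_j\le2q^{-2\gamma}\log q$, and $F_j<0$ if $\beta\le1-q^{-2\gamma}/2$. This proves the last claim of the proposition.

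*Step 2: many unmatched classes.* Suppose that $J\ne\emptyset$ and $u\ge q^{1-\gamma}$. Consider the $u|J|$ entries that lie in unmatched rows and matched columns. Their sum is at most $\delta|J|+o(1)$, so their average is at most $2q^{-1-2\gamma}$. By convexity of $\phi$,
$$\sum_{j\notin J}{\rm KL}_j\ge\frac{u|J|}{2q}.$$
Therefore $\sum_jF_j\le|J|(2q^{-2\gamma}\log q-q^{-\gamma}/4)<0$, and this case is excluded.

*Step 3: few unmatched classes.* Suppose that $1\le u<q^{1-\gamma}$, and let $S$ be an unmatched class. Relabel so that each matched class $S_x$ is matched to $V_x$.

Choose $\zeta=\zeta(\theta)>0$ so small that ${\rm Poi}(\Delta)$ lies in $\mathcal J=[(\theta-\zeta)\Delta,(\theta+\zeta)\Delta]$ with probability at most $q^{-3/2}$. This is possible because $\Delta I=2\beta\log q$. Call a vertex *atypical* if its degree into its own true class is not in $\mathcal J$. Outside a negligible event, the following hold.

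- At most $q^{-\gamma}n$ vertices are atypical, provided $\gamma$ is small in terms of $\zeta$.
- All but $o_q(1)N$ vertices of $S$ have a degree outside $\mathcal J$ into every other class of $\tau$. This holds for the true classes, and hence for the classes of $\tau$.
- At most $O(\delta\Delta N)=o_q(1)N$ vertices $v\in S$ lie in a matched class $V_x$ and have a neighbor in $V_x\triangle S_x$. This follows from Lemma 5.1.
- At most $O(\xi\Delta N)$ edges of $S$ lie inside true classes. This follows from Lemma 5.1, since $S$ is spread.

Let $U$ be the union of the atypical vertices and the unmatched true classes. By the second and third facts, all but $o_q(1)N$ vertices of $S$ lie in $U$. By the first, $|U|\le3q^{-\gamma}n$.

Condition on the edges inside true classes. This determines $U$ up to $2^q$ choices, and leaves at most $q^{N(1-\gamma+o_q(1))}$ possibilities for $S$.

By the fourth fact, the edges of $S$ between true classes must have $y'=\theta+O(\xi)$, while $y=1+O(\xi)$. These edges are independent of the conditioning. So (5.2) bounds the probability for each $S$ by $q^{-N(1-O(\xi)-o_q(1))}$. As $\xi$ is small in terms of $\gamma$, the union bound is exponentially small.

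The only remaining case is $u=0$, which is (b). ∎

## 6 Gaussian fluctuations of the hitting time

### 6.1 The free energy near the planted labeling

Write $\sigma=\sigma^\star$. Split $n=Kw$ vertices into $K\le2w$ blocks of size $w$. For $t\in[0,1]$ put
$$W_{uv}=\frac{1-t}n+\frac tw\mathbf 1\{u,v\text{ lie in the same block}\}.$$
Give each ordered pair an independent ${\rm Poi}(\frac d2\psi(\sigma_u,\sigma_v)W_{uv})$ number of edges, where $d\in\mathcal I$.

For each block and each color $x$, count the *outgoing errors* ($\sigma_v=x\neq\tau_v$) and the *incoming errors* ($\tau_v=x\ne\sigma_v$). Put $D=w/(q\log^2q)$.

- Let $\mathcal B$ be the set of $\tau$ for which all outgoing counts are at most $D$ and all incoming counts are at most $4D$.
- Let $\mathcal B_0\subset\mathcal B$ be the set for which all counts are at most $D/2$.

Define
$$\Upsilon=\log\Big(q^{-n}\sum_{\tau\in\mathcal B}\ \prod_{uv\in G}\psi(\tau_u,\tau_v)\Big).$$
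Let $\omega$ be the corresponding Gibbs measure on $\mathcal B$, with marginals $\omega_v$. For $K=1$ we write $\Upsilon_n$.

Put $\ell=\lceil\log^2n\rceil$. Constants $C$ may now depend on $q$, while $C_\theta$ does not. All estimates are uniform in $d$, $t$ and $K$.

Let $U_x(\tau)=\{v:\tau_v\ne\sigma_v,\ x\in\{\sigma_v,\tau_v\}\}$. For $\tau\in\mathcal B$ this set has at most $5D$ vertices in each block. So for any fixed $\tau\in\mathcal B$,
$$\text{each vertex has on average at most }C_\theta/\log q\text{ neighbors in }U_x(\tau).\tag{6.1}$$

**Lemma 6.1.** *$\mathbb E\,\omega(\mathcal B\setminus\mathcal B_0)$ is negligible.*

*Proof.* Condition on a $\sigma$ whose classes have size $(1+o(1))w/q$ in every block. Fix a block. Call a vertex *regular* if it has at most $k_0=\log q/\sqrt{\log\log q}$ neighbors in each $U_x(\tau)$.

Given $\tau$, dominate $G$ using Lemma 5.1. By (6.1), in the dominating graph each vertex is irregular with probability at most $q^{-3}$. One edge affects at most two vertices. So the block has at most $q^{-2}w$ irregular vertices, outside a negligible event.

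The block contains at most $qD$ errors. Hence at least $q/2$ colors have incoming count at most $2D$. Fix a set $\mathcal Y$ of at least $q/2$ colors, a set $S$ of $\ell$ vertices in the block, and wrong colors $(y_v)_{v\in S}$. Consider the event that $\tau_S=y$, that $S$ is regular, and that every color in $\mathcal Y$ has incoming count at most $2D$.

On this event, recoloring each $v\in S$ within $\mathcal Y_v=\mathcal Y\cup\{\sigma_v,y_v\}$ keeps $\tau$ in $\mathcal B$. Let $N_v(x)$ be the number of neighbors of $v$ outside $S$ with true color $x$. By regularity, the corresponding count for $\tau$ differs from $N_v(x)$ by at most $k_0$. Conditioning on $\tau$ outside $S$, we see that the event has $\omega$-probability at most
$$B^{e(S)}\prod_{v\in S}B^{2k_0}\frac{\theta^{N_v(y_v)}}{\sum_{x\in\mathcal Y_v}\theta^{N_v(x)}}.\tag{6.2}$$
These factors are independent, $\mathbb EB^{e(S)}=1+o(1)$, and $B^{2k_0}=q^{o_q(1)}$.

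As $n\to\infty$, the $N_v(x)$ become independent Poisson variables, with mean $\theta\Delta$ for $x=\sigma_v$ and mean $\Delta$ otherwise. Let $\Sigma=\sum_{x\ne\sigma_v}\theta^{N_v(x)-N_v(\sigma_v)}$. By symmetry among the wrong colors, the fraction in (6.2) has limiting mean at most $\frac3q\mathbb E\min(1,\Sigma)$. For a small $s=s(\theta)>0$,
$$\mathbb E\min(1,\Sigma)\le\mathbb E\Sigma^s\le\big(qe^{(\theta-1)\Delta}\big)^se^{\theta\Delta(\theta^{-s}-1)}\le\exp\big(s\log q-s\Delta I+C_\theta s^2\Delta\big)\le q^{-s/2}.$$
So each factor of the product has mean at most $q^{-1-s/3}$.

Now fix colors $x\ne y$ and sum over $\mathcal Y$ and $S$. The number of regular vertices in the block with $(\sigma_v,\tau_v)=(x,y)$ has $\ell$-th factorial moment at most $2^{q+1}(2wq^{-2-s/3})^\ell$. It therefore exceeds $5wq^{-2-s/3}$ with negligible probability. Each incoming or outgoing count is then at most $5wq^{-1-s/3}+q^{-2}w\le D/2$. ∎

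**Lemma 6.2.** *(a) Outside a negligible event there are numbers $c_{uv}\ge0$, with $\sum_vc_{uv}\le\ell+1$ for every $u$, that have the following property. If $|g|,|g'|\le1$ are functions of $\tau_A$ and $\tau_{A'}$ respectively, then*
$$|{\rm Cov}_\omega(g,g')|\le2\sum_{u\in A,\,v\in A'}c_{uv}.$$

*(b) Let $g(x,\cdot)$ be bounded by $1$ and $1$-Lipschitz on the simplex, for each $x$. For a block $\Omega$ put $g_\Omega=\sum_{v\in\Omega}g(\sigma_v,\omega_v)$. Then $\sum_\Omega{\rm Var}(g_\Omega)\le Cn\ell^2$.*

*(c) $\mathbb E|\Upsilon_n-\mathbb E\Upsilon_n|^3\le Cn^{3/2}$, and there is a coupling with $\mathbb E|\Upsilon_{n+1}-\Upsilon_n|\le C$.*

*Proof.* (a) Take independent $\tau,\tau'\sim\omega$. Call an edge *active* if both its ends lie in $U_x(\tau)\cup U_x(\tau')$ for a common $x$. Each vertex lies in at most three of these sets. By Lemma 5.1 and (6.1), the active graph is dominated by a Poisson graph whose expected degrees are at most $1/2$. So its components have size at most $\ell$, outside a negligible event.

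Let $\mathcal P$ be the set of pairs $(\tau,\tau')$ with two properties: all active components have size at most $\ell$, and each error count of $\tau$ plus the corresponding count of $\tau'$ is at most $D$. Then $\mathcal P\subset\mathcal B^2$. By Lemma 6.1, $\omega^{\otimes2}(\mathcal P^c)\le n^{-2}$ outside a negligible event.

Now swap $\tau$ and $\tau'$ on the active components that meet $A$. This is an involution that preserves $\mathcal P$ and the active graph. It also preserves the product of the two weights. Indeed, for an inactive edge $uv$, either $\tau=\tau'$ at one end, or $\{\tau_u,\tau'_u\}$ and $\{\tau_v,\tau'_v\}$ are disjoint.

The covariance is the mean of $g(\tau)g'(\tau)-g(\tau')g'(\tau)$. If no active path joins $A$ to $A'$, the swap exchanges these two terms. So we may take
$$c_{uv}=\omega^{\otimes2}(\mathcal P,\ u\leftrightarrow v)+\omega^{\otimes2}(\mathcal P^c).$$

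(b) We apply the Efron–Stein inequality. The $v$-th coordinate consists of $\sigma_v$ and the randomness of all pairs whose larger vertex is $v$. Resampling it changes only $\sigma_v$ and edges at $v$. Let $j$ be the sum of the degrees of $v$ before and after. All exponential moments of $j$ are bounded.

Changing the edges tilts $\omega$ by a function of at most $j+1$ spins, with values in $[B^{-j},B^j]$. By (a), this changes the marginals by at most $CB^{2j}(j+1)\ell$ in total.

Changing $\sigma_v$ replaces $\mathcal B$ by a new set $\mathcal B'$. Both the old and the new $\mathcal B_0$ lie in $\mathcal B\cap\mathcal B'$. By Lemma 6.1, this changes the measure by at most $CB^{2j}n^{-2}$ in total variation, outside a negligible event.

Thus the vector $(g_\Omega)_\Omega$ changes by an amount whose squared $\ell^1$ norm has mean at most $C\ell^2$. This proves (b).

(c) Resetting $\tau_v$ to the new label maps $\mathcal B$ into $\mathcal B'$, at most $q$-to-one. The same holds in the other direction. So resampling a coordinate changes $\Upsilon_n$ by at most $C(1+j)$, and Burkholder's inequality gives the third moment bound.

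The graphs on $n$ and $n+1$ vertices can be coupled to differ in $O(1)$ edges on average. Extension by the true label maps $\mathcal B$ for $n$ into $\mathcal B$ for $n+1$. Restriction maps $\mathcal B_0$ for $n+1$ into $\mathcal B$ for $n$, at most $q$-to-one. Lemma 6.1 completes the proof. ∎

### 6.2 Cutting the graph into blocks

Let $\chi_n(s)=\mathbb Ee^{is\Upsilon_n}$.

**Lemma 6.3.** *For $n=Kw$ with $K\le2w$, and $|s|\le1$, $\ |\chi_{n}(s)-\chi_w(s)^K|\le C|s|K\ell^2$.*

*Proof.* At $t=1$, $\Upsilon$ is a sum of $K$ independent copies of $\Upsilon_w$.

At $t=0$, it differs from $\Upsilon_n$ only because the errors are constrained block by block. Consider a sample from the one-block Gibbs measure. By Lemma 6.1, exchangeability of the vertices and hypergeometric tail bounds, it satisfies the block constraints outside a negligible event. So $\mathbb E|\Upsilon-\Upsilon_n|\le C$ at $t=0$.

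It remains to bound the derivative in $t$, which is
$$\frac{\partial}{\partial t}\mathbb Ee^{is\Upsilon}=\frac d2\,\mathbb E\Big[e^{is\Upsilon}\sum_{u,v}\dot W_{uv}\,\psi(\sigma_u,\sigma_v)\big(\omega[\psi(\tau_u,\tau_v)]^{is}-1\big)\Big].$$
Since $|\dot W_{uv}|\le1/w$, Lemma 6.2(a) lets us replace $\omega[\psi(\tau_u,\tau_v)]$ by $(1+(\theta-1)\omega_u\cdot\omega_v)/z$, at a cost of $C|s|K\ell$.

The summand is then $s\dot W_{uv}$ times a smooth function of $(\sigma_u,\omega_u)$ and $(\sigma_v,\omega_v)$, whose derivatives are bounded uniformly in $s$. Extend this function smoothly and expand it in a Fourier series. It takes the form
$$\sum_la_l\,g^l(\sigma_u,\omega_u)\,\tilde g^l(\sigma_v,\omega_v),\qquad\sum_l|a_l|\le C,$$
with $g^l,\tilde g^l$ as in Lemma 6.2(b). For each term,
$$\sum_{u,v}\dot W_{uv}\,g(\sigma_u,\omega_u)\,\tilde g(\sigma_v,\omega_v)=\frac1w\sum_\Omega(g_\Omega-g_{\rm av})(\tilde g_\Omega-\tilde g_{\rm av}),$$
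where ${\rm av}$ denotes the average over blocks. By symmetry all the $g_\Omega$ have the same mean. So $\mathbb E\sum_\Omega|g_\Omega-g_{\rm av}|^2\le\sum_\Omega{\rm Var}(g_\Omega)$. By Cauchy–Schwarz and Lemma 6.2(b), the last display has mean absolute value at most $Cn\ell^2/w=CK\ell^2$. ∎

**Proposition 6.4.** *There are a $C^1$ function $F$ on $\mathcal I$ with $F'>0$, and a continuous function $V\ge0$, such that whenever $d_n\to d$ in $\mathcal I$,*
$$\frac{\Upsilon_n-nF(d_n)}{\sqrt n}\ \Rightarrow\ \mathsf N(0,V(d)).$$

*Proof.* Put $F_n=\mathbb E\Upsilon_n/n$ and $V_n={\rm Var}(\Upsilon_n)/n\le C$.

*The mean.* Dividing by $s$ in Lemma 6.3 and letting $s\to0$ gives $|F_{Kw}-F_w|\le C\log^4w/w$. For $w\le w'\le2w$, compare both $F_w$ and $F_{w'}$ with $F_{ww'}$. Summing over dyadic scales shows that $F_n$ has a limit $F$, with
$$|F_n-F|\le C\log^4n/n.\tag{6.3}$$

*The variance.* Let $w^{1/10}\le K\le Cw^{0.77}$ and $s=(Kw)^{-1/2}$. Lemma 6.3 and the third moment bound give
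$$|\chi_{Kw}(s)|=e^{-V_w/2}+O(w^{-1/20}).$$
Let $w\le w'\le2w$. Dirichlet's approximation theorem gives positive integers $K,K'\le3w^{2/3}$ with $|Kw-K'w'|\le2w^{1/3}$. Multiply both by $\lceil w^{1/10}\rceil$. Lemma 6.2(c) then gives $|V_w-V_{w'}|\le Cw^{-1/20}$. So $V_n$ converges uniformly to a continuous function $V$.

*The limit law.* Take $K=\lfloor n^{1/4}\rfloor$ and $w=\lfloor n/K\rfloor$. Lemmas 6.2(c) and 6.3 give $\chi_n(s/\sqrt n)=\chi_w(s/\sqrt n)^K+o(1)$. Lyapunov's theorem and (6.3) yield the stated convergence.

*Regularity of $F$.* Write $\psi_e$ for the weight of the edge $e$ under $\tau$. The second derivative $F_n''$ is at most $Cn$ times the average, over pairs of edges $e,e'$, of
$$\mathbb E\Big|\log\frac{\omega[\psi_e\psi_{e'}]}{\omega[\psi_e]\,\omega[\psi_{e'}]}\Big|.$$
So $|F_n''|\le C\ell$ by Lemma 6.2(a). Together with (6.3), this gives $|F_n'-F_{n'}'|\le C\log^3n/\sqrt n$ for $n\le n'\le2n$. Hence $F$ is $C^1$ and $F_n'\to F'$.

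By Jensen's inequality,
$$F_n'\ge\frac1{2n^2}\,\mathbb E\,\omega\Big[\sum_{u,v}\psi(\sigma_u,\sigma_v)\log\psi(\tau_u,\tau_v)\Big].$$
For balanced $\sigma$ and $\tau=\sigma$, the sum equals $n^2(I+o_q(1))/q$. For $\tau\in\mathcal B$, at most $C_\theta n^2/(q\log^2q)$ terms change. So $F'\ge I/(4q)$. ∎

### 6.3 Proof of Theorem 1.2

Let $d$ range over a compact subset of the interior of $\mathcal I$. Given $\sigma^\star$, the mean number of edges in the Poisson model is $dn/2+O_{\mathbb P}(1)$. So the Poisson model and $(\sigma^\star,G_{\mathbf m})$ are at total variation distance $o(1)$. We claim that with high probability
$$\Upsilon_n\ge n^{1/3}\quad\Longrightarrow\quad T\le\mathbf m\quad\Longrightarrow\quad\Upsilon_n\ge-n^{1/3}.\tag{6.4}$$

For the first implication, each class size under $\mathbb E\omega$ has mean $N$ by symmetry, and variance at most $Cn\ell^2$ by Lemma 6.2. So with high probability, balanced labelings carry at least half the mass of $\omega$. By (5.1), $\Upsilon_n\ge n^{1/3}$ then gives $L_{\mathbf m}>2n$. Theorem 2.1(1) gives $T\le\mathbf m$.

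For the second implication, suppose that $T\le\mathbf m$. By Theorems 2.1(3) and 2.3(2), we may assume $L_{\mathbf m}\ge1$ and $X_{\mathbf m}\ge3/4$. A posterior sample is balanced with high probability. So by Proposition 5.2, at least half of the posterior mass lies on balanced relabelings of elements of $\mathcal B$. By (5.1), $q!\,e^{\Upsilon_n+Cn^{1/5}}\ge1/2$. This proves (6.4).

*The threshold.* If $\beta<1-q^{-2\gamma}/2$, Proposition 5.2 gives $X_{\mathbf m}=o(1)$. Hence $T>\mathbf m$ with high probability, and $F(d)\le0$. If $\beta>1+q^{-2\gamma}/2$, the single term $\tau=\sigma^\star$ gives
$$F(d)\ge(\beta-1)\log q-C_\theta q^{-1}\log q>0.$$
So $F$ has a unique zero, which lies in the interior of $\mathcal I$. By (6.4) and Theorem 2.3(3), weak recovery is impossible just below this zero, and both tasks are possible just above it. Weak recovery is monotone in $d$, so the zero is $d_*$. In particular Theorem 1.1 applies.

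*Part 1.* Let $d=d_*+t/\sqrt n$. If $V(d_*)=0$, then the limit of $\mathbb P(T\le\mathbf m)$ would jump from $0$ to $1$ at $t=0$. This is impossible, because the laws of $\mathbf m$ at $\pm t$ are within $O(|t|)$ in total variation. So $V(d_*)>0$, and Proposition 6.4 and (6.4) give
$$\mathbb P(T\le\mathbf m)\to\mathbb P\big(\mathsf N(0,V(d_*))\le tF'(d_*)\big).\tag{6.5}$$

Put $T'=(T-d_*n/2)/\sqrt n$. The variable $\mathbf m$ is independent of $T$ and asymptotically normal. So (6.5), for all $t$, says that $T'$ plus an independent $\mathsf N(0,d_*/2)$ variable converges to a centered Gaussian. Dividing characteristic functions gives $T'\Rightarrow\mathsf N(0,\varsigma^2)$. Theorem 2.3(2) shows that $\varsigma>0$. The limit in (6.5) therefore equals $\mathbb P(\mathsf N(0,\varsigma^2+d_*/2)\le t/2)$.

*Part 2.* With high probability $2(T+s)/n\in\mathcal I$. The exceptional probability in Proposition 5.2 is negligible, so we may take a union bound over $m$. By Theorem 2.1(3), a sample drawn at time $T+s$ satisfies $h>r$ with probability at least $1-Ce^{-cs}$. It then satisfies alternative (b), which gives accuracy at least $1-q^{-\gamma}$.

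*Part 3.* For $G_{\mathbf m}$, combine Theorem 2.3(3), Proposition 5.2 and (6.4). Up to events of probability $o(1)$, any estimator and any test of vanishing level fail on $\{\Upsilon_n<0\}$. On $\{\Upsilon_n\ge0\}$, the posterior sample reaches the target and the likelihood ratio test rejects.

On simple graphs with at most $dn$ edges, the laws of $\mathcal G(n,q,\frac an,\frac bn)$ and of the Poisson model agree up to bounded factors, jointly with $\sigma^\star$. The same holds for the null laws. So these statements pass to the simple graph, after multiplying the rejection threshold by a constant.

Finally, the two graphs can be coupled to differ in $O(1)$ edges on average, and each edge changes $\Upsilon_n$ by $O(1)$. Hence $\mathbb P(\Upsilon_n\ge0)$ has the limit (6.5) in both models. ∎
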